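# Weighted $K_{t,t}$-Free $t$-Factors in Bipartite Graphs in $m^{1+o(1)}\log W$ Time, for Weights Vertex-Induced on Every $K_{t,t}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $t\ge 2$, and let $G$ be a simple bipartite graph with $n$ vertices and $m$ edges. Suppose that the edge weights are integers of absolute value at most $W$ and are vertex-induced on every $K_{t,t}$. We give a deterministic algorithm that finds a minimum-weight $K_{t,t}$-free $t$-factor, together with an integral optimal dual solution, in $m^{1+o(1)}\log W$ time, uniformly in $t$. Takazawa's algorithm for this problem takes $\mathrm O(tn^2m+tn^3\log n)$ time, and the faster algorithm of Paluch and Wasylkiewicz takes $\mathrm O(nm+n^2\log n)$ time for $t=2$. Unlike these bounds, ours is not strongly polynomial. It is almost linear for polynomially bounded weights, which is new even for unweighted square-free 2-factors in bipartite graphs. The algorithm reduces the problem to $\mathrm O(\log(nW))$ weighted bipartite factor problems without forbidden subgraphs.

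## 1 Introduction

Let $G=(U,V;E)$ be a simple bipartite graph with $n$ vertices, $m$ edges and no isolated vertex, and let $b$ assign a nonnegative integer to each vertex. A *$b$-matching* is an edge set in which each vertex $v$ has degree at most $b(v)$. It is a *$b$-factor* if all these bounds are attained, and a *$t$-factor* if in addition $b\equiv t$. An edge set is *$K_{t,t}$-free* if it does not include all the edges of any $K_{t,t}$. The graph $K_{2,2}$ is called a *square*. Square-free 2-factors are a classical relaxation of Hamilton cycles.

For square-free 2-matchings in bipartite graphs, Király [9] proved a min-max formula and Hartvigsen [7] gave a polynomial algorithm. Frank [5] extended the formula to all $t$. Further algorithms are due to Pap [15] and, for squares, to Babenko [2].

With arbitrary weights the problem is NP-hard already for $t=2$ (see [5]). A weight vector $w$ is *vertex-induced* on a subgraph $S$ if there are numbers $\pi_S(v)$ with $w(uv)=\pi_S(u)+\pi_S(v)$ for all edges $uv$ of $S$. Different subgraphs may use different numbers. For weights that are vertex-induced on every $K_{t,t}$, Makai [11] proved a dual integrality theorem. Takazawa [16] then gave a primal-dual algorithm that finds a minimum-weight $K_{t,t}$-free $t$-factor and an integral optimal dual solution in $\mathrm O(tn^2m+tn^3\log n)$ time. Kobayashi, Szabó and Takazawa [10] characterized the same class of weights in terms of M-concavity, and Takazawa [17] placed the problem in a broader framework.

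To our knowledge, the fastest algorithms so far are those of Paluch and Wasylkiewicz [13], who replaced shrinking by gadgets. For squares they take $\mathrm O(nm)$ time without weights and $\mathrm O(nm+n^2\log n)$ time with weights. Like the algorithm of [16], they proceed by one augmenting path at a time. For recent work on related nonbipartite problems, see [8, 12, 14].

We solve the problem of [16] deterministically in
$$m^{1+o(1)}\log W$$
time, for integer weights of absolute value at most $W$ that are vertex-induced on every $K_{t,t}$ (Theorem 5.2). Here $t$ is part of the input, and the bound does not depend on it. The algorithm also returns an integral optimal dual solution of the form obtained in [16]. It applies to $b$-factors and to maximum-weight $b$-matchings whenever $b\le t$. The bound is polynomially smaller than $nm$ as long as $\log W\le n^{1-\Omega(1)}$, and it is optimal up to a factor $m^{o(1)}$ for polynomially bounded weights.

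The algorithm has two stages. The first maintains a fractional solution and a dual solution. Although $G$ may have exponentially many copies of $K_{t,t}$, the copies whose constraints are nearly tight overlap very little. This lets us reduce the duality gap by a constant factor with one ordinary bipartite factor computation, for which we use the minimum-cost flow algorithm of van den Brand et al. [3]. The second stage rounds a nearly optimal fractional solution to an exactly optimal integral one in $\mathrm O(m\log^2 n)$ time.

Several ingredients have precedents. Axiotis et al. [1] obtained geometric convergence from local flow models in decomposable submodular minimization. Our auxiliary graph uses a variant of the two-vertex gadget of Paluch and Wasylkiewicz [13, 14], and exchanges between overlapping forbidden subgraphs also appear in [14]. The rounding stage combines bit-by-bit flow rounding, as in Cohen [4], with the shrinking operation of [15, 16].

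Section 2 sets up the linear programs. Sections 3 and 4 present the two stages. Section 5 supplies a data structure and proves the main theorem, and Section 6 contains concluding remarks.

We use the following notation. The set of edges at $v$ is $\delta v$, and $\chi_F$ is the incidence vector of $F$. We write $x(F)=\sum_{e\in F}x(e)$ and denote inner products by juxtaposition. For a real number $a$, let $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. A subgraph $S$ has sides $U(S)$, $V(S)$ and edge set $E(S)$.

Throughout, $t\ge2$ and $0\le b\le t$. Let $\mathcal S$ be the family of copies of $K_{t,t}$ in $G$ all of whose vertices have $b(v)=t$; no other copy can lie in a $b$-matching. We assume that $w\in\mathbf Z^E$ is vertex-induced on every member of $\mathcal S$ and that $|w(e)|\le W$, where $W\ge2$. Arithmetic on numbers of $\mathrm O(\log(nW))$ bits takes unit time.

## 2 Linear Programs and Certificates

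The *deficiency* of $S\in\mathcal S$ under $x\in\mathbf R^E$ is
$$d_x(S)=t^2-x(E(S))=\sum_{e\in E(S)}(1-x(e)).$$
Let $Q=\{x\in[0,1]^E\mid x(\delta v)=b(v)\text{ for all }v\}$. We use the following pair of dual programs. For $b\equiv t$ they are the programs of [16], with the sign of $p$ reversed on $V$.

$$\text{(P)}\qquad \text{minimize } wx\quad\text{subject to } x\in Q,\quad d_x(S)\ge1\quad(S\in\mathcal S).$$

$$\begin{aligned}\text{(D)}\qquad&\text{maximize } bp-q(E)-(t^2-1)\,r(\mathcal S)\\
&\text{subject to } p(u)+p(v)-q(e)-\sum_{S:\,e\in E(S)}r(S)\le w(e)\quad(e=uv\in E),\qquad q,r\ge0.\end{aligned}$$

Both stages rely on the following count.

**Proposition 2.1.** *Let $x\in Q$ and $y=\mathbf 1-x$. Let $S,T\in\mathcal S$ be distinct and have a common vertex. Put $\alpha=|U(S)\cap U(T)|$ and $\beta=|V(S)\cap V(T)|$, and let $F$ be the set of edges of $S\cup T$ that meet no common vertex. Then*
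$$d_x(S)+d_x(T)\ \ge\ \alpha(t-\beta)+\beta(t-\alpha)+y(F)\ \ge\ t.\tag{1}$$
*If $t=2$ and $S,T$ have two common edges $e,e'$, then*
$$d_x(S)+d_x(T)\ge 2+y(e)+y(e').\tag{2}$$

*Proof.* Let $H=E(S)\cup E(T)$. An edge of $H$ lies in both subgraphs exactly when both of its ends do. Hence
$$d_x(S)+d_x(T)=y(F)+\sum_{v\text{ common}}y(H\cap\delta v).$$
A common vertex in $U$ meets $2t-\beta$ edges of $H$, whose total $x$-value is at most $t$. It therefore contributes at least $t-\beta$. Likewise, a common vertex in $V$ contributes at least $t-\alpha$. This proves the first inequality of (1).

If $0<\alpha<t$, then $\alpha(t-\beta)+\beta(t-\alpha)\ge(t-\beta)+\beta=t$. If $\alpha=0$ then $\beta\ge1$, and if $\alpha=t$ then $\beta\le t-1$. The second inequality follows in these cases too.

In (2), the edges $e,e'$ form a path. Its two ends contribute at least $1$ each, and its middle vertex contributes $y(e)+y(e')$. □

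For $p\in\mathbf Z^{U\cup V}$ and $\mathcal A\subseteq\mathcal S$, define
$$g_p(uv)=p(u)+p(v)-w(uv),\qquad \rho_p(S)=\min_{e\in E(S)}g_p(e),$$
$$\Phi(p,\mathcal A)=bp-\sum_{e\in E}g_p(e)^++\sum_{S\in\mathcal A}\rho_p(S)^+.$$
A *certificate* is a pair $(p,\mathcal R)$ in which the members of $\mathcal R\subseteq\mathcal S$ are pairwise vertex-disjoint and satisfy $\rho_p(S)>0$. Its *value* is $\Phi(p,\mathcal R)$. With a certificate we associate
$$r(S)=\begin{cases}\rho_p(S)&(S\in\mathcal R),\\0&(\text{otherwise}),\end{cases}\qquad c(e)=\sum_{S:\,e\in E(S)}r(S)-g_p(e),\qquad q(e)=c(e)^-.$$
The triple $(p,q,r)$ is integral and feasible for (D), and $c\le0$ on the edges of every member of $\mathcal R$. Since $q(E)=\sum_e g_p(e)^+-t^2r(\mathcal S)$, its objective value is $\Phi(p,\mathcal R)$.

For $x\in Q$ we have $wx=cx+bp-\sum_S r(S)(t^2-d_x(S))$, and therefore
$$wx-\Phi(p,\mathcal R)=\sum_{e\in E}\Big(c(e)^+x(e)+c(e)^-(1-x(e))\Big)+\sum_{S\in\mathcal R}r(S)\big(d_x(S)-1\big).\tag{3}$$
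We call this quantity the *gap*. If $x$ is feasible for (P), every term on the right is nonnegative.

Let $\varepsilon_0$ be the largest number of the form $2^{-k}$, with $k$ an integer, that is at most $1/(8m)$. Our first goal is a gap smaller than $\varepsilon_0$.

## 3 A Gap-Reduction Algorithm

In this section a $K_{t,t}$-free $b$-factor $M_0$ is assumed to be given. Section 5 removes this assumption.

Let $N$ be a maximum-weight $b'$-factor of a bipartite graph with integer weights $h$. An *optimal potential* is an integer vector $\pi$ on the vertices such that $h(uv)+\pi(u)+\pi(v)$ is nonnegative for $uv\in N$ and nonpositive for $uv\notin N$. One exists by network flow duality.

Our subroutine is the following *factor oracle*. Its input is a bipartite graph with $\mathrm O(m)$ vertices and edges, a vector $b'$ for which a $b'$-factor exists, and integer weights of absolute value $\mathrm O(m)$. It returns a maximum-weight $b'$-factor and an optimal potential with entries of absolute value $m^{\mathrm O(1)}$.

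### 3.1 The auxiliary graph

Fix a feasible solution $x$ of (P) and a certificate $(p,\mathcal R)$ with gap $\Gamma>0$. Call $S\in\mathcal S$ *critical* if $d_x(S)<9/8$. Proposition 5.1 will show that each vertex lies in $\mathrm O(1)$ critical subgraphs and that they can all be listed in $\mathrm O(m\log n)$ time.

Start with the critical members of $\mathcal R$, and extend them greedily to a maximal family $\mathcal F$ of critical subgraphs no two of which have exactly one common edge. For $S\in\mathcal F$, let $e_S$ be an edge of $S$ with the smallest $x$-value. Two members of $\mathcal F$ with a common edge are called *twins*.

**Proposition 3.1.** *The following hold.*

(i) *If $S\in\mathcal F$ and $e\in E(S)\setminus\{e_S\}$, then $x(e)>7/16$.*

(ii) *If $t\ge3$, the critical subgraphs are pairwise vertex-disjoint and all belong to $\mathcal F$.*

(iii) *If $t=2$, two intersecting members of $\mathcal F$ either have exactly one common vertex or are twins sharing a path of two edges. Each $S\in\mathcal F$ has at most one twin, and that twin does not contain $e_S$.*

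*Proof.* Put $y=\mathbf 1-x$. In (i) we have $2y(e)\le y(e)+y(e_S)<9/8$. Statement (ii) follows from (1), because $9/4<3$.

Let $t=2$. For two members of $\mathcal F$, inequality (1) excludes $\{\alpha,\beta\}=\{0,2\}$, and the definition of $\mathcal F$ excludes $\alpha=\beta=1$. This leaves the two stated kinds of intersection. By (2), the common path of two twins has total $y$-value less than $1/4$. It cannot contain $e_S$, since $y(e_S)\ge d_x(S)/4\ge1/4$.

Suppose that $S$ has two twins $T,T'$, sharing paths $P,P'$ with $S$. If $P$ and $P'$ are edge-disjoint, then $d_x(S)<1/2$, contrary to feasibility. If they have exactly one common edge, then $T$ and $T'$ arise from $S$ by replacing vertices on opposite sides. They then have exactly one common edge, which is excluded. Finally, suppose that $P=P'$, with ends $v,v'$. Then
$$3\cdot\tfrac{23}{8}<x(E(S))+x(E(T))+x(E(T'))\le x(\delta v)+x(\delta v')+2x(E(P))\le8,$$
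a contradiction. □

Construct a bipartite graph $G'$ from $G$ as follows. Delete $E_0=\{e_S\mid S\in\mathcal F\}$. For each $S\in\mathcal F$, add one new vertex adjacent to all of $U(S)$ and another adjacent to all of $V(S)$. Denote the resulting new edge at a vertex $v$ of $S$ by $a(S,v)$. Set $b'=t-1$ on the new vertices, and set
$$b'(v)=b(v)+|\{S\in\mathcal F\mid v\text{ lies in }S\text{ and is not an end of }e_S\}|\qquad(v\in U\cup V).$$
The number $m'$ of edges of $G'$ is $\mathrm O(m)$.

An edge set $N$ of $G'$ is *admissible* if every new vertex has degree $t-1$ in $N$. For each $S\in\mathcal F$, such a set omits exactly one edge $a(S,u)$ with $u\in U(S)$ and exactly one edge $a(S,v)$ with $v\in V(S)$. Put $f_S=uv$ and
$$z_N=\chi_{N\cap E}+\sum_{S\in\mathcal F}(\chi_{\{e_S\}}-\chi_{\{f_S\}})\in\mathbf Z^E.$$
Admissible sets correspond to independent choices of $N\cap E\subseteq E\setminus E_0$ and of edges $f_S\in E(S)$. Counting degrees gives
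$$b(v)-z_N(\delta v)=b'(v)-\deg_N(v)\qquad(v\in U\cup V).\tag{4}$$
The vector $z_N$ may have negative entries and may violate constraints outside $\mathcal F$. We use it only as a point to move toward.

**Proposition 3.2.** *The graph $G'$ has a $b'$-factor.*

*Proof.* We choose distinct edges $f_S\in E(S)\setminus M_0$, with $f_S=e_S$ whenever $e_S\notin M_0$. Each set $E(S)\setminus M_0$ is nonempty, so only twins $S,T$ need attention.

If $e_S\notin M_0$ or $e_T\notin M_0$, distinctness follows from Proposition 3.1(iii). Otherwise, observe that $S\cup T$ is a $K_{2,3}$, of whose six edges $M_0$ contains at most four. The sets $E(S)\setminus M_0$ and $E(T)\setminus M_0$ thus have distinct representatives.

Let $N$ be the admissible set with these $f_S$ and with $N\cap E=(M_0\cup\{f_S\mid S\in\mathcal F\})\setminus E_0$. Then $z_N=\chi_{M_0}$, so $N$ is a $b'$-factor by (4). □

Define integer weights $\gamma$ on $G'$ by
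$$\gamma(e)=g_p(e)\quad(e\in E\setminus E_0),\qquad \gamma(a(S,v))=\min_{e\in E(S)\cap\delta v}g_p(e)-\rho_p(S)\ge0.$$
Since $g_p$ is vertex-induced on $S$, we have
$$g_p(uv)=\rho_p(S)+\gamma(a(S,u))+\gamma(a(S,v))\qquad(uv\in E(S)).\tag{5}$$
The oracle receives a coarse version of these weights:
$$\kappa=\Big\lceil\frac{\Gamma}{4m'}\Big\rceil,\qquad \hat\gamma(a)=\operatorname{sign}(\gamma(a))\cdot\min\Big\{\Big\lfloor\frac{|\gamma(a)|}{\kappa}\Big\rfloor,\ 36m'+1\Big\}.$$

The algorithm is as follows. Its two update procedures are described in the proofs of Propositions 3.3 and 3.4.

**Algorithm Reduce-Gap**

**Step 0:** Set $x=\chi_{M_0}$, $p=0$ and $\mathcal R=\emptyset$.

**Step 1:** Set $\Gamma=wx-\Phi(p,\mathcal R)$. If $\Gamma<\varepsilon_0$, return $x$ and $(p,\mathcal R)$.

**Step 2:** Construct $\mathcal F$, $G'$, $b'$ and $\hat\gamma$. Call the oracle to obtain a $b'$-factor $N$ of maximum $\hat\gamma$-weight and an optimal potential $\pi$. Set $p'=p+\kappa\pi$ on $U\cup V$.

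**Step 3:** If $wz_N\le wx-\Gamma/2$, replace $x$ by Primal-Update$(N)$. Otherwise replace $(p,\mathcal R)$ by Dual-Update$(p')$. Go to Step 1.

### 3.2 The two updates

**Proposition 3.3 (Primal-Update).** *Given a $b'$-factor $N$ of $G'$, one can compute in $\mathrm O(m\log n)$ time a feasible solution $x'$ of (P) with $wx'=(15\,wx+wz_N)/16$. If $Kx$ is integral for a positive integer $K$, then so is $16Kx'$.*

*Proof.* Put $z=z_N$. By Proposition 3.1, we have $-2\le z(e)\le1$ for all $e$, and $z(e)<0$ only if $x(e)>7/16$. Together with (4), this shows that $x'=(15x+z)/16$ belongs to $Q$.

Every $S\in\mathcal S$ has $d_z(S)\ge0$, and so $d_{x'}(S)\ge\frac{15}{16}d_x(S)$. This is at least $15/16$ in all cases and exceeds $1$ if $S$ is not critical. For $S\in\mathcal F$ we have $z(f_S)\le0$, so $d_z(S)\ge1$ and $d_{x'}(S)\ge1$.

Let $\mathcal B=\{S\in\mathcal S\mid d_{x'}(S)<1\}$. Its members are critical and lie outside $\mathcal F$. If $t\ge3$, then $\mathcal B=\emptyset$ and we are done. Suppose that $t=2$. By (1), the members of $\mathcal B$ are vertex-disjoint.

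For each $S\in\mathcal B$, the maximality of $\mathcal F$ provides a square $T\in\mathcal F$ having exactly one edge $uv$ in common with $S$. Let $u'\in U$ and $v'\in V$ be the other vertices of $T$, which lie outside $S$. We call $u'v'$ the *far edge* of $S$. Process the members of $\mathcal B$ one at a time. If the current value of $\mu=1-d_{x'}(S)$ is positive, *repair* $S$ by
$$x':=x'+\mu\big(\chi_{\{uv',\,u'v\}}-\chi_{\{uv,\,u'v'\}}\big).$$
A repair preserves the degrees and the integrality of $16Kx'$. It preserves $wx'$ because $w$ is vertex-induced on $T$. Each increased edge has an end in $S$, so no square disjoint from $S$ loses deficiency. In particular, $\mu\le1/16$ in every repair.

We check that a repair keeps $x'$ in $Q$. Before the repair, the degree equations show that the edges outside $E(S)$ that meet $U(S)$ have total value $d_{x'}(S)=1-\mu$. The same holds for $V(S)$. Hence $x'(uv')$ and $x'(u'v)$ are at most $1-\mu$. Also, $x'(uv)\ge1-d_{x'}(S)=\mu$.

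It remains to consider the far edge. Applying (1) to the original vector $x$ gives $x(u'v')>3/4$. Before all repairs we therefore have
$$x'(u'v')>\frac{15\cdot\frac34-2}{16}=\frac{37}{64}.$$
Since $T$ is critical, $x(uv')+x(u'v)>7/8$. Different members of $\mathcal B$ with the same far edge give disjoint pairs of edges in $\delta u'\cup\delta v'$, a set of total $x$-value at most $4$. Thus $u'v'$ is the far edge of at most four members of $\mathcal B$. It also lies in at most one member of $\mathcal B$. Its total decrease is at most $5/16<37/64$, so it stays nonnegative.

After the repair, $d_{x'}(S)=1$. By (1), every other square meeting $S$ then has deficiency at least $1$. A repair thus removes the violation at $S$ and creates no new violation. The final vector is feasible. □

For $p'\in\mathbf Z^{U\cup V}$, define the Lagrangian bound
$$L(p')=\min_{N\text{ admissible}}\Big(wz_N+\sum_{v\in U\cup V}p'(v)\big(b(v)-z_N(\delta v)\big)\Big).$$
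The expression being minimized equals $bp'-g_{p'}z_N$. Optimizing separately over $N\cap E$ and each $f_S$ gives
$$L(p')=bp'-\sum_{e\in E}g_{p'}(e)^++\sum_{S\in\mathcal F}\big(\rho_{p'}(S)+g_{p'}(e_S)^-\big).\tag{6}$$

**Proposition 3.4 (Dual-Update).** *Given any $p'\in\mathbf Z^{U\cup V}$, one can compute in $\mathrm O(m\log n)$ time a certificate $(p'',\mathcal R'')$ of value at least $L(p')$, with $\|p''\|_\infty=\mathrm O(\|p'\|_\infty+W)$.*

*Proof.* Since $g_{p'}(e_S)^-\le\rho_{p'}(S)^-$, equation (6) gives $L(p')\le\Phi(p',\mathcal F)$. If $t\ge3$, take $p''=p'$ and $\mathcal R''=\{S\in\mathcal F\mid\rho_{p'}(S)>0\}$.

Let $t=2$. Start with $p''=p'$. Put $r''(S)=\rho_{p'}(S)^+$ for $S\in\mathcal F$, put $r''=0$ elsewhere, and let
$$q''(e)=g_{p'}(e)^+-\sum_{S:\,e\in E(S)}r''(S).$$
This triple has objective value $\Phi(p',\mathcal F)$. It satisfies all constraints of (D), except that $q''$ may be negative on common edges of twins.

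For intersecting $S,T\in\mathcal F$, define a vertex set $X$ and an edge set $Y$ as follows.

- If $S,T$ are twins, $X$ consists of the two ends of their common path and $Y$ of its two edges.
- Otherwise, $X$ consists of their common vertex and $Y$ of the four edges of $S\cup T$ that avoid it.

To *uncross* the pair, put $\mu=\min\{r''(S),r''(T)\}$. Subtract $\mu$ from $r''(S)$, from $r''(T)$ and from $p''(v)$ for $v\in X$, and add $\mu$ to $q''(e)$ for $e\in Y$. The objective changes by $\mu(6-2|X|-|Y|)=0$. The left side of an edge constraint is unchanged on $E(S)\cup E(T)$ and does not increase elsewhere.

First uncross all pairs of twins. Each square is in at most one such pair. Afterward, a common edge $e$ of twins $S,T$ therefore has
$$q''(e)=g_{p'}(e)^+-\max\{\rho_{p'}(S)^+,\rho_{p'}(T)^+\}\ge0,$$
so the triple is feasible. Next uncross each remaining intersecting pair once. The support $\mathcal A$ of $r''$ is now vertex-disjoint. There are $\mathrm O(n)$ pairs in total. The decrease of $p''(v)$ is at most the sum of $\rho_{p'}(S)^+$ over the $\mathrm O(1)$ members of $\mathcal F$ containing $v$, which gives the norm bound.

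Finally, let $\mathcal R''=\{S\in\mathcal A\mid\rho_{p''}(S)>0\}$. If $S\in\mathcal A$ and $f$ minimizes $g_{p''}$ on $E(S)$, feasibility gives
$$q''(E(S))+3r''(S)\ge\sum_{e\in E(S)\setminus\{f\}}\big(q''(e)+r''(S)\big)\ge\sum_{e\in E(S)}g_{p''}(e)^+-\rho_{p''}(S)^+.$$
Every edge outside the members of $\mathcal A$ has $q''(e)\ge g_{p''}(e)^+$. Hence $\Phi(p'',\mathcal R'')$ is at least the objective value of the triple, which is $\Phi(p',\mathcal F)$. □

### 3.3 Convergence

We first show that the coarse weights are accurate enough.

**Proposition 3.5.** *The factor $N$ and the vector $p'$ of Step 2 satisfy $wz_N\le L(p')+\Gamma/4$.*

*Proof.* For weights $h$ on $G'$ and an edge set $J$, let
$$\ell_h(J)=\sum_a h(a)^+-h(J).$$
This is the sum of $|h(a)|$ over the *misplaced* edges, namely the positive edges outside $J$ and the negative edges in $J$. By (5) and (6), every admissible $J$ satisfies
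$$bp-g_pz_J=L(p)+\ell_\gamma(J).\tag{7}$$
If $J$ is a $b'$-factor, the left side equals $wz_J$.

Suppose that $h$ is integral and that $\ell_h\le\ell_\gamma$ on all edge sets. Let $J^*$ be a $b'$-factor of maximum $h$-weight, with optimal potential $\sigma$. Then $J^*$ maximizes $h(J)+\sum_v\sigma(v)\deg_J(v)$ over all edge sets $J$. Consequently,
$$\ell_\gamma(J)+\sum_v\sigma(v)\big(b'(v)-\deg_J(v)\big)\ge\ell_h(J^*).$$
For admissible $J$, the new vertices contribute nothing to the sum. Using (4) and (7), and restricting $\sigma$ to $U\cup V$, we obtain
$$L(p+\sigma)\ge L(p)+\ell_h(J^*).\tag{8}$$

Next we compare $L(p)$ with the current certificate. By (6) and the inequality $-\rho_p(S)\le\sum_{e\in E(S)}g_p(e)^-$,
$$\Phi(p,\mathcal R)-L(p)\le\sum_{S\in\mathcal R\setminus\mathcal F}r(S)+\sum_{S\in\mathcal F\setminus\mathcal R}\ \sum_{e\in E(S)\setminus\{e_S\}}g_p(e)^-.$$
The members of $\mathcal R\setminus\mathcal F$ are not critical, so the first sum is at most $8\sum_{S\in\mathcal R}r(S)(d_x(S)-1)$. An edge in the double sum occurs at most twice, has $x(e)>7/16$, and satisfies $g_p(e)^-\le c(e)^+$. The double sum is therefore at most $\frac{32}{7}\sum_e c(e)^+x(e)$. By (3),
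$$\Phi(p,\mathcal R)-L(p)\le8\Gamma.$$

Let $N^*$ be a $b'$-factor of maximum $\gamma$-weight. By Proposition 3.4 and (3), the value of $L$ at any integer vector is at most $wx$. Thus (8) with $h=\gamma$ yields
$$\ell_\gamma(N^*)\le wx-L(p)\le9\Gamma.$$

Now take $h=\kappa\hat\gamma$. Each $h(a)$ lies between $0$ and $\gamma(a)$, so $\ell_h\le\ell_\gamma$. By the choice of $N$,
$$\ell_h(N)\le\ell_h(N^*)\le9\Gamma\le36m'\kappa.$$
Hence no edge with $|\hat\gamma(a)|=36m'+1$ is misplaced in $N$. Every other edge has $|\gamma(a)-h(a)|\le\kappa-1<\Gamma/(4m')$. It follows that $\ell_\gamma(N)\le\ell_h(N)+\Gamma/4$. Applying (7), and then (8) with $\sigma=\kappa\pi$, we conclude that
$$wz_N=L(p)+\ell_\gamma(N)\le L(p)+\ell_h(N)+\Gamma/4\le L(p')+\Gamma/4.\qquad\square$$

**Theorem 3.6.** *Algorithm Reduce-Gap returns a feasible solution of (P) and a certificate with gap less than $\varepsilon_0$ after $\mathrm O(\log(nW))$ iterations. Each iteration uses one oracle call and $\mathrm O(m\log n)$ further time.*

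*Proof.* The initial gap is at most $mW$. A primal update lowers $wx$ by at least $\Gamma/32$. By Propositions 3.4 and 3.5, a dual update produces a certificate of value at least
$$wz_N-\Gamma/4>wx-3\Gamma/4.$$
Each iteration therefore multiplies the gap by at most $31/32$.

After $k$ iterations, $16^kx$ is integral. An iteration multiplies $\|p\|_\infty$ by at most a constant and adds at most $m^{\mathrm O(1)}W$. All numbers thus have $\mathrm O(\log(nW))$ bits. The time bound follows from Propositions 3.3, 3.4 and 5.1. □

## 4 A Rounding Algorithm

Let $x$ be feasible for (P), and let $(p,\mathcal R)$ be a certificate with gap $\Gamma<\varepsilon_0$. Let $c$ and $r$ be as in Section 2. We round a working copy $\xi$ of $x$ one binary digit at a time. We change one edge per step and tolerate small errors in the degrees. A deficiency then cannot pass below $1$ without first being equal to $1$, and at that moment we shrink the subgraph.

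To *shrink* $S$, delete $E(S)$, merge $U(S)$ into a vertex $u_S$, merge $V(S)$ into a vertex $v_S$, and set $b(u_S)=b(v_S)=1$. Parallel edges are kept. The shrunk subgraphs will be pairwise vertex-disjoint. A member of the original family $\mathcal S$ is *live* if it is vertex-disjoint from all shrunk subgraphs and $\xi$ is positive on all its edges.

The *excess* of a vertex $v$ of the current graph is $\eta(v)=\xi(\delta v)-b(v)$. When all values are multiples of $\varepsilon$, call an edge $e$ *odd* if $\xi(e)/\varepsilon$ is odd, and call a vertex $v$ *odd* if $\eta(v)/\varepsilon$ is odd. If $1/\varepsilon$ is even, every odd vertex meets an odd edge.

**Algorithm Round**

**Step 0:** Set $\xi(e)=1$ if $c(e)<0$, and $\xi(e)=\varepsilon_0\lfloor x(e)/\varepsilon_0\rfloor$ otherwise. Set $\varepsilon=\varepsilon_0$.

**Step 1:** Shrink all members of $\mathcal R$. Then, as long as some live $S$ has $d_\xi(S)\le1$, shrink one such $S$.

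**Step 2:** While the current graph has an odd edge, perform the following *move*.

- If there is an odd vertex $v$, change an odd edge at $v$ by $\pm\varepsilon$ so that $|\eta(v)|$ decreases. Otherwise, decrease any odd edge by $\varepsilon$.
- If some live $S$ now has $d_\xi(S)\le1$, shrink one such $S$.

**Step 3:** Double $\varepsilon$. If $\varepsilon<1$, go to Step 2.

**Step 4:** Let $M$ be the set of undeleted edges with $\xi(e)=1$. For each shrunk $S$, let $u^*\in U(S)$ and $v^*\in V(S)$ be the original ends of the unique $M$-edges at $u_S$ and $v_S$, and add $E(S)\setminus\{u^*v^*\}$ to $M$. Return $M$.

One execution of Step 2 is a *phase*. A move makes an odd edge even, so each edge changes at most once in a phase. The values stay in $[0,1]$, and an edge of value $0$ or $1$ never changes.

Since $c$ is integral, (3) gives $x(e)\le\Gamma$ when $c(e)>0$, and $1-x(e)\le\Gamma$ when $c(e)<0$. The vector $\xi_0$ defined in Step 0 therefore satisfies
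$$|\xi_0(e)-x(e)|<\varepsilon_0,\qquad c(e)>0\Rightarrow\xi_0(e)=0,\qquad \xi_0(e)>0\Rightarrow x(e)\ge\varepsilon_0.\tag{9}$$

**Proposition 4.1.** *After Step 1 and after every move, each live $S$ has $d_\xi(S)>1$. A subgraph shrunk in Step 2 has deficiency exactly $1$ when it is shrunk.*

*Proof.* The assertion holds after Step 1. Before a move, every live subgraph has deficiency at least $1+\varepsilon$, since deficiencies are multiples of $\varepsilon$. A subgraph that is not live never becomes live. Hence a live subgraph with deficiency at most $1$ after the change contains the changed edge and has deficiency exactly $1$. Once one such subgraph is shrunk, none of the others is live. □

Let $\Delta=\sum_v|\eta(v)|$, where the sum is over the vertices of the current graph.

**Proposition 4.2.** *We always have $\Delta<2$, and $\Delta=0$ when Step 4 is reached.*

*Proof.* After Step 0, (9) gives $\Delta\le2m\varepsilon_0$. Shrinking $S$ produces
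$$\eta(u_S)=\sum_{u\in U(S)}\eta(u)+d_\xi(S)-1,$$
and similarly for $v_S$. It therefore increases $\Delta$ by at most $2|d_\xi(S)-1|$.

For $S\in\mathcal R$ we have $r(S)\ge1$, and so
$$|d_{\xi_0}(S)-1|\le|E(S)|\varepsilon_0+r(S)(d_x(S)-1).$$
Any other $S$ shrunk in Step 1 has $d_{\xi_0}(S)\le1\le d_x(S)$, so $|d_{\xi_0}(S)-1|\le|E(S)|\varepsilon_0$. The shrunk subgraphs are disjoint. By (3), throughout Step 1 we have
$$\Delta\le4m\varepsilon_0+2\Gamma<1.$$

Consider a phase. By Proposition 4.1, shrinking does not increase $\Delta$. A move at an odd vertex does not increase it either: the absolute excess falls by $\varepsilon$ at that vertex and rises by at most $\varepsilon$ at the other end of the edge. A move made when there is no odd vertex increases $\Delta$ by at most $2\varepsilon$.

The sum of $b$ is the same on the two sides of the current graph, and hence so is the sum of $\eta$. When there is no odd vertex, the numbers $\eta(v)/(2\varepsilon)$ are thus integers with an even sum, and $\Delta$ is a multiple of $4\varepsilon$. Between two consecutive such moments, $\Delta$ rises by at most $2\varepsilon$. Its net change between them is therefore nonpositive.

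The phase ends at such a moment, and $\Delta$ does not increase before the first one. So $\Delta$ is no larger at the end of a phase than at its start, and during the phase it exceeds its starting value by at most $2\varepsilon\le1$. This proves $\Delta<2$. After the last phase, $\Delta$ is an integer smaller than $1$. □

In particular, the unique edges required in Step 4 exist.

**Theorem 4.3.** *Algorithm Round returns a $K_{t,t}$-free $b$-factor $M$ with $w(M)=\Phi(p,\mathcal R)$. Hence $\chi_M$ is optimal for (P), and the triple associated with $(p,\mathcal R)$ is optimal for (D).*

*Proof.* By Proposition 4.2 and the construction in Step 4, $M$ is a $b$-factor of $G$, and $d_{\chi_M}(S)=1$ for each shrunk $S$. By (1), every other member of $\mathcal S$ meeting a shrunk subgraph has deficiency at least $t-1\ge1$. A member disjoint from all shrunk subgraphs and contained in $M$ would be live with deficiency $0$, contrary to Proposition 4.1. Thus $M$ is $K_{t,t}$-free.

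We show that the right side of (3) vanishes at $\chi_M$. Its last sum vanishes because all members of $\mathcal R$ were shrunk. An edge outside the shrunk subgraphs belongs to $M$ if $c(e)<0$ and does not if $c(e)>0$, by Step 0 and (9).

Let $S$ be shrunk. We have $c\le0$ on $E(S)$. For $S\in\mathcal R$ this was noted in Section 2. Any other shrunk $S$ was live, so $\xi_0$ is positive on its edges and (9) applies. It now suffices to prove that the omitted edge satisfies $c(u^*v^*)=0$.

The edge $e\in M$ that leaves $S$ at $u^*$ has $\xi_0(e)>0$. By (9) and the degree equation for $x$,
$$\sum_{v\in V(S)}\big(1-x(u^*v)\big)=x(\delta u^*\setminus E(S))\ge\varepsilon_0>\Gamma.$$
By (3), the edges in this sum cannot all have $c\le-1$. Hence $c(u^*v')=0$ for some $v'\in V(S)$. Symmetrically, $c(u'v^*)=0$ for some $u'\in U(S)$.

The subgraph $S$ either belongs to $\mathcal R$ or is disjoint from all members of $\mathcal R$. Thus $c=r(S)-g_p$ on $E(S)$, and $c$ is vertex-induced on $S$. It follows that
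$$c(u^*v^*)+c(u'v')=c(u^*v')+c(u'v^*)=0.$$
Both terms on the left are nonpositive, so $c(u^*v^*)=0$. □

## 5 Complexity and the Main Theorem

Both stages must find subgraphs of small deficiency without enumerating $\mathcal S$. The following data structure does so at a cost independent of $t$. Its proof uses nothing from Sections 3 and 4.

**Proposition 5.1.** *Let $\xi\in[0,1]^E$, and let $A$ be a set of vertices with $b(v)=t$. Suppose that vertices may be removed from $A$, and that each entry of $\xi$ may change at most once, never from one of the intervals $[0,1/2)$ and $(1/2,1]$ to the other. Suppose also that $\sum_{v\in A}|\xi(\delta v)-t|\le2$ whenever a query is made.*

*With $\mathrm O(m\log n)$ total time for initialization and updates, the following query can be answered in $\mathrm O(\log n)$ time: given $v\in A$, list all $S\in\mathcal S$ that contain $v$, have all their vertices in $A$, and satisfy $d_\xi(S)\le9/8$.*

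*There are $\mathrm O(1)$ such subgraphs. Each is reported with its deficiency and its number of edges of value zero, in a form from which its vertices can be listed in $\mathrm O(t)$ time.*

*Proof.* We partition $A$ into *classes*. If $t\le8$, every class is a single vertex.

Let $t\ge9$. Call a vertex *settled* if exactly $t$ of its edges in $G$ have value greater than $1/2$ and all its other edges have value less than $1/2$. The first time a vertex of $A$ is settled, give it a permanent *label*, namely the set of the other ends of these $t$ edges. The edges from a vertex to its label keep values at least $1/2$. So if the vertex is settled at a later time, it is settled with the same $t$ edges. Vertices with equal labels form a class, and each unlabeled vertex forms a class by itself.

For each class, store its size and its members. For each pair of adjacent classes, store the number of edges between them, the number of those with value zero, and their total value. Two classes are *linked* if this total is at least $1/4$. For each class, maintain the list and the number of its links.

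With balanced search trees, a change of $\xi$ costs $\mathrm O(\log n)$ time, apart from class changes. Two counters at each vertex detect when it is settled. A vertex is labeled at most once and removed at most once. Each of these events costs $\mathrm O(|\delta v|\log n)$ time, including looking up the sorted label in a trie. The total is $\mathrm O(m\log n)$.

Let $S$ be a subgraph that a query must report. The edges with exactly one end in $S$, which we call *boundary edges*, have total value at most
$$2d_\xi(S)+2\le17/4.$$
Thus at most eight boundary edges have value at least $1/2$. Also, at most two edges of $S$ have value at most $1/2$. Call these at most ten edges *exceptional*.

We claim that each side of $S$ is a union of at most eleven classes. This is clear for $t\le8$, so let $t\ge9$. A vertex of $U(S)$ that meets no exceptional edge is settled and has label $V(S)$. Hence $U(S)$ meets at most eleven classes. Suppose that $u\in U(S)$ and $u'\notin U(S)$ had the same label $B$. Each $v'\in B$ would give a boundary edge of value at least $1/2$, namely $u'v'$ if $v'\in V(S)$ and $uv'$ otherwise. This would give $t\ge9$ such edges, which is impossible. The same argument applies to $V(S)$, proving the claim.

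Each class in $S$ is linked to at most eleven classes inside $S$ and at most seventeen outside. At most one edge of $S$ has value less than $1/4$, and deleting one edge leaves $K_{t,t}$ connected. The classes of $S$ therefore form a connected set of at most 22 nodes in the graph of links, each of degree at most 28.

Only $\mathrm O(1)$ such sets contain the class of $v$. Enumerate them by a search that ignores classes with more than 28 links. For each set, use the stored numbers to test whether it has $t$ vertices on each side, $t^2$ edges, and total value at least $t^2-9/8$. □

For Section 3, apply the proposition with $\xi=x$ and $A=\{v\mid b(v)=t\}$, with no updates. Query every vertex of $A$, and remove duplicate tuples of classes before listing their vertices. This lists the critical subgraphs in $\mathrm O(m\log n)$ time.

For Algorithm Round, let $A$ consist of the original vertices with $b(v)=t$ that lie in no shrunk subgraph. Deleted edges keep their last values. Build the structure once for Step 1 and once for each phase. In a phase, each entry changes at most once, between consecutive multiples of $\varepsilon$, so it cannot jump over $1/2$. Proposition 4.2 gives the required bound on the degree errors.

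Step 1 needs one query per vertex. A move needs at most one query, at an end of the changed edge, by the proof of Proposition 4.1. Each vertex is shrunk at most once, and there are $\mathrm O(\log n)$ phases. Algorithm Round therefore takes $\mathrm O(m\log^2n)$ time.

To implement the oracle we use [3, Theorem 1.1]: an exact minimum-cost flow in a digraph with $m$ arcs and polynomially bounded integer demands, capacities and costs can be computed deterministically in $m^{1+o(1)}$ time. The oracle's factor problem is such a flow problem, with unit capacities.

An optimal potential is given, up to a change of sign on one side, by the distances in the residual graph from a new root joined to all nodes by arcs of cost zero. These distances can be found by a second flow computation. Send one unit from the root to every node, with all capacities equal to the number of nodes. There is no negative cycle, and routing along a shortest-path tree is feasible. An optimal flow therefore uses only arcs that are tight for the distances. Every node is reachable from the root in its support, so a graph search recovers the distances, which have absolute value $\mathrm O(m^2)$. One oracle call thus takes $m^{1+o(1)}$ time.

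**Theorem 5.2.** *Let $G$ be a simple bipartite graph with $n$ vertices, $m$ edges and no isolated vertex. Let $t\ge2$, and let $b$ be integral with $0\le b\le t$. Let $w$ be an integer weight vector with $\|w\|_\infty\le W$, where $W\ge2$, that is vertex-induced on every $K_{t,t}$ whose vertices all have $b(v)=t$. Each of the following tasks can be performed with $\mathrm O(\log(nW))$ calls to the factor oracle and $\mathrm O(m\log n\log(nW))$ further time.*

(i) *Find a maximum-weight $K_{t,t}$-free $b$-matching.*

(ii) *Decide whether a $K_{t,t}$-free $b$-factor exists. If so, find one of minimum weight, together with an integral optimal solution $(p,q,r)$ of (D) of the same value in which the subgraphs with $r(S)>0$ are pairwise vertex-disjoint.*

*In particular, both tasks can be performed deterministically in $m^{1+o(1)}\log W$ time, uniformly in $t$.*

*Proof.* If some $K_{t,t}$-free $b$-factor is given, Theorems 3.6 and 4.3 and the analysis above accomplish (ii) within these bounds. We reduce both tasks to that case.

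For (i), replace $b(v)$ by $\min\{b(v),|\delta v|\}$. Take a second copy of $G$ with the same $b$, and join each vertex $v$ to its copy by $b(v)$ internally disjoint paths of length three. Set $b=1$ on their inner vertices. Give the first copy the weights $-w$ and all other edges weight zero.

The resulting graph is simple and bipartite, and has $\mathrm O(m)$ vertices and edges. A cycle using a new path has length at least six, so every $K_{t,t}$ lies in one of the two copies. The weight assumption is therefore preserved. The first and last edges of all new paths form a $K_{t,t}$-free $b$-factor, which serves as $M_0$.

Every $K_{t,t}$-free $b$-factor of this graph restricts to a $K_{t,t}$-free $b$-matching of $G$. Conversely, let $M$ be such a matching of $G$, and use it in both copies. At each $v$, take the first and last edges of $b(v)-\deg_M(v)$ paths, and the middle edges of the other paths. This extends $M$ to a $K_{t,t}$-free $b$-factor of weight $-w(M)$. A minimum-weight factor thus solves (i).

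For (ii), first solve (i) with unit weights. A $K_{t,t}$-free $b$-factor exists if and only if the resulting matching is a factor for the original $b$. In that case, use it as $M_0$ and run the two stages on $(G,w)$. □

Taking $b\equiv t$ in (ii) gives the problem of [16, Theorem 4.2]. The dual solution is of the form whose existence is asserted in [16, Theorem 4.3].

## 6 Concluding Remarks

The reduction uses the factor oracle as a black box. If one call takes time $\tau$, the total time is
$$\mathrm O\big((\tau+m\log n)\log(nW)\big).$$
The oracle may be implemented by a classical combinatorial method, such as the scaling algorithm of Gabow and Tarjan [6]. Faster flow algorithms, such as the near-linear one announced in [18], can be substituted as well. Theorem 5.2 does not rely on that announcement.

The number of iterations depends on $\log W$, so the strongly polynomial algorithms of [13, 16] remain preferable for real or extremely large weights. We leave open whether polylogarithmically many ordinary weighted factor computations suffice independently of $W$.
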